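\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Push}{Push}
\DeclareMathOperator{\Round}{Round}

\begin{document}

\title{Vertex Enumeration for Linear Systems with two Variables per Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Listing the vertices of a polyhedron given by $n$ inequalities in $d$ variables is a central task of polyhedral computation. Reverse search does this efficiently in the nondegenerate case. In general, no algorithm runs in time polynomial in the input and the output unless $\mathrm{P}=\mathrm{NP}$.

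We consider the family $LI(2)$ of systems with at most two variables in each inequality. Feasibility, optimization and redundancy detection are strongly polynomial for this family. Efficient vertex enumeration in the presence of degeneracy is known for difference constraints, by work of Provan.

We show that the $f_0$ vertices of every polyhedron in $LI(2)$, degenerate or not and bounded or not, can be listed in time $\poly(n,d)\cdot f_0^2$. For each $k\ge1$, the $f_k$ faces of dimension $k$ can be listed in time $\poly(n,d)\cdot f_k$. Vertices and extreme rays together can be listed in output-polynomial time and polynomial space. We also obtain an output-polynomial algorithm for the dual family of generalized flow polyhedra. With three variables per inequality, vertex enumeration is as hard as in general.
\end{abstract}

\section{Introduction}
Converting the inequality description of a polyhedron into the list of its vertices is a central task of polyhedral computation. The list may be exponentially long. One therefore asks for an \emph{output-polynomial} algorithm, whose running time is polynomial in the sizes of the input and the output together.

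Let $P=\{x\mid Ax\le b\}$ with $A\in\R^{n\times d}$ and $b\in\R^n$. If exactly $d$ inequalities are tight at each vertex, then the reverse search of Avis and Fukuda \cite{AF92,AF96} needs polynomial time per vertex and polynomial space. Degeneracy is the main obstacle beyond this case, and the standard pivoting and insertion methods have superpolynomial examples \cite{ABS}. Khachiyan, Boros, Borys, Elbassioni and Gurvich \cite{KBBEG} proved that there is no output-polynomial algorithm for the vertices of general, possibly unbounded, polyhedra unless $\mathrm{P}=\mathrm{NP}$. The set of \emph{all} faces can be listed efficiently \cite{FLM}, but it can be exponentially larger than the set of faces of a given dimension.

This paper concerns the family $LI(2)$, in which each row of $A$ has at most two nonzero entries. Strongly polynomial algorithms are known for feasibility \cite{Megiddo,HN} and for optimization \cite{DKNOV}. Fukuda and Szedl\'ak \cite{FS} gave one for redundancy detection, which amounts to listing the facets. They also showed that polytopes in $LI(2)$ can have nearly as many vertices as general polytopes \cite{FS2}. Moreover, these polyhedra can be highly degenerate. The system $x_i\le x_{i+1}\le 2x_i$, $1\le i<d$, has a single vertex, but exponentially many bases and $2^{d-1}$ extreme rays.

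The closest earlier result is due to Provan \cite{Provan}. He lists the vertices of network polyhedra and of their duals in time quadratic in the number of vertices, without assuming nondegeneracy or boundedness. Dual network polyhedra are given by difference constraints $x_i-x_j\le\gamma$. For arbitrary coefficients, Abdullahi, Dyer and Proll \cite{ADP} treat simple polyhedra associated with dual $LI(2)$ systems. We know of no earlier output-polynomial algorithm for all of $LI(2)$, even for polytopes.

Our main result is such an algorithm (see Theorem \ref{thm_main}). It lists the $f_0$ vertices of any polyhedron in $LI(2)$ in time $\poly(n,d)\cdot f_0^2$. The faces of any other prescribed dimension are listed in time $\poly(n,d)$ per face. For the conversion into vertices and extreme rays we give a version that needs only polynomial space. None of these bounds depends on the size of the coefficients.

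Like Provan, we traverse the graph of $P$, so the task is to find the edges at a degenerate vertex. For difference constraints the edge directions are cuts in a graph. In $LI(2)$ they are the extreme rays of a cone with arbitrary real coefficients. We use the known fact that polyhedra in $LI(2)$ are closed under coordinatewise medians (see e.g.\ \cite{BM}). It allows us to make one more constraint tight while staying inside a face that the algorithm does not know. The way we turn this move into an enumeration follows the proximity search of Conte, Grossi, Marino, Uno and Versari \cite{CGMUV} for maximal subgraphs.

In Section \ref{sec_main} we derive the main result from two theorems about cones. The first is proved in Section \ref{sec_rays}. The second, proved in Section \ref{sec_unb}, lets us skip the unbounded edges. In Section \ref{sec_dual} we treat matrices with two nonzero entries per column (see Theorem \ref{thm_dual}). Thus Provan's output-polynomial enumeration extends from networks to generalized networks on both the primal and the dual side.

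Note that two variables is the limit. By introducing variables for the partial sums of each row, any polyhedron becomes affinely isomorphic to one with three variables per inequality, so the hardness result of \cite{KBBEG} applies there. We do not know whether the bound $f_0^2$ can be lowered to $f_0$, and we have not tried to optimize the polynomial factors.

\section{Definitions and Preliminaries}
We write $A_jx\le b_j$ for the $j$-th constraint. It is \emph{tight} at a point if it holds with equality there. All faces are nonempty. A face $F$ is represented by the set $I(F)$ of constraints that are tight on all of $F$. The \emph{range} of a variable on a polyhedron is the closed interval of values it takes there. The \emph{support} $\supp y$ is the set of variables with $y_i\ne0$.

A polyhedron is \emph{pointed} if it contains no line. We assume this of $P$ without loss of generality. Otherwise we choose a column basis of $A$ and set the other variables to zero. This factors out the lineality space and stays within $LI(2)$. The \emph{extreme rays} of $P$ are those of the cone $\{y\mid Ay\le0\}$. We denote their number by $r$, the number of $k$-dimensional faces by $f_k$, and the number of bounded edges by $\bar f_1$. An unbounded edge is determined by its vertex and an extreme ray, so
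\[\bar f_1\le f_0^2\qquad\text{and}\qquad f_1\le f_0^2+f_0r.\]

Running times count arithmetic operations and comparisons, and $\poly$ stands for a polynomial in $n$ and $d$ only. For rational input, all numbers in our algorithms have polynomial encoding length. Sets of faces are stored in a trie indexed by the sets $I(F)$, so each access takes polynomial time.

We use the following theorem of Dadush, Koh, Natura, Olver and V\'egh \cite{DKNOV}: if $A$ has at most two nonzero entries per row, then the linear programs $\max\{c^Tx\mid Ax\le b\}$ and $\min\{b^Tx\mid A^Tx=c,\ x\ge0\}$ can be solved in strongly polynomial time. Fixing variables and turning inequalities into equations preserves $LI(2)$. Hence on any face we can compute, in time $\poly$, the ranges, the facets, a vertex, and an optimal vertex for a bounded objective.

\section{An Output-Polynomial Enumeration Algorithm for Polyhedra with two Variables per Inequality}\label{sec_main}
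This section contains the main theorem and its proof. It relies on the next two results, which we establish in Sections \ref{sec_rays} and \ref{sec_unb}.

\begin{theorem}\label{thm_rays}
The $r$ extreme rays of a pointed cone $\{y\mid Ay\le0\}$ in $LI(2)$ can be listed in time $\poly\cdot(r+1)$ and space $\poly$. The listing can be interrupted after any output and resumed from this ray alone.
\end{theorem}

\begin{theorem}\label{thm_half}
Let $g$ be a row vector with at most two nonzero entries. The extreme rays $y$ with $gy>0$ of a pointed cone in $LI(2)$ can be listed in time $\poly\cdot(r_g+1)$, where $r_g$ is their number.
\end{theorem}

For a face $F$ of $P$ let $C_F:=\{y\mid A_jy\le0\text{ for all }j\in I(F)\}$.

\begin{theorem}\label{thm_main}
Let $P$ be a nonempty pointed polyhedron in $LI(2)$.
\begin{enumerate}
\item The algorithm below lists the vertices of $P$ in time $\poly\cdot(f_0+\bar f_1)$, and hence in time $\poly\cdot f_0^2$.
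\item For every $1\le k\le\dim P$, the $k$-dimensional faces can be listed in time $\poly\cdot f_k$.
\item The vertices and extreme rays can be listed in time $\poly\cdot(f_0+f_1+r)$ and space $\poly$.
\end{enumerate}
\begin{tabbing}
123 \= 123 \= 123 \= 123 \= 123 \= \kill
\> Algorithm Vertices ($A$, $b$);\\
\> {\bf begin}\\
\> \> find a vertex $x^0$ and set $V:=\{x^0\}$;\\
\> \> {\bf while} $V$ contains an unprocessed vertex $x$ {\bf do}\\
\> \> \> {\bf for} each constraint $j$ that is not tight at $x$ {\bf do}\\
\> \> \> \> list the extreme rays $y$ of $C_x$ with $A_jy>0$ by Theorem \ref{thm_half};\\
\> \> \> \> for each of them, add the last point of $P$ on $x+\R_{\ge0}y$ to $V$;\\
\> \> \> {\bf endfor};\\
\> \> \> output $x$ and mark it as processed;\\
\> \> {\bf endwhile};\\
\> {\bf end}.
\end{tabbing}
\end{theorem}

The proof uses some standard facts about polyhedra.

\begin{observation}\label{obs_faces}
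Let $P$ be pointed.
\begin{enumerate}
\item Modulo its lineality space, the extreme rays of $C_F$ correspond to the faces of dimension $\dim F+1$ that contain $F$. At a vertex, the edge with direction $y$ is bounded if and only if $A_jy>0$ for some $j$.
\item For $1\le k\le\dim P$, the incidence graph of the $(k-1)$-dimensional and the $k$-dimensional faces is connected. It has at most $nf_k$ edges.
\end{enumerate}
\end{observation}

The connectivity follows by induction on $\dim P$. If $\dim P>k$, then the facets of $P$ are connected through ridges, and every ridge contains a face of dimension $k-1$. For unbounded $P$, the statement about facets follows by cutting $P$ to a polytope beyond all its vertices and using that the dual graph of a polytope of dimension at least two is 2-connected.

\begin{proof}[Proof of Theorem \ref{thm_main}]
We first define a spanning tree of bounded edges. The function $\varphi(x):=\sum_{j\in I(x^0)}(b_j-A_jx)$ is nonnegative on $P$ and vanishes only at $x^0$. At a vertex $x\ne x^0$, the cone $C_x$ contains a direction in which $\varphi$ decreases, namely $x^0-x$. We go through the inequalities of $C_x$ and turn each into an equation if such a direction survives. The result is a minimal face of $C_x$ with a decreasing direction, hence an extreme ray. The corresponding edge is bounded because $\varphi\ge0$. We call its other end the \emph{parent} of $x$. Following parents leads to $x^0$.

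By Observation \ref{obs_faces}, the algorithm follows exactly the bounded edges, so it finds all vertices. Each edge is found at most $n$ times from each end. This proves the first claim.

For the second claim we traverse the incidence graph of Observation \ref{obs_faces}, storing the faces already seen. At a $k$-dimensional face we compute its facets. At a $(k-1)$-dimensional face $F$ we factor out the lineality space of $C_F$ and apply Theorem \ref{thm_rays}. This takes time $\poly$ per incidence.

For the third claim we traverse the spanning tree by reverse search. At $x$ we list the edges by Theorem \ref{thm_rays}, and we descend to a neighbor $x'$ if its parent is $x$. When we are done with $x'$, we recompute its parent $x$ and resume the listing from the ray $x'-x$. No stack is needed. One more application of Theorem \ref{thm_rays} gives the extreme rays of $P$.
\end{proof}

The result extends to a fixed number of \emph{global} variables, which may occur in every inequality in addition to two others.

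\begin{corollary}\label{cor_global}
For every fixed $\ell$, the vertices and extreme rays of a pointed polyhedron with $\ell$ global variables can be listed in time polynomial in $n$, $d$ and $f_0+r$.
\end{corollary}

\begin{proof}
We use induction on $\ell$. The case $\ell=0$ is Theorem \ref{thm_main}. First consider a pointed cone with $r$ extreme rays. Fixing a global variable to $1$, $-1$ or $0$ gives three polyhedra with $\ell-1$ global variables. Each has at most $r+1$ vertices. Each also has at most $r^2$ extreme rays, since such a ray lies in a face of the cone of dimension at most two. Their vertices and rays include all extreme rays of the cone, and we recognize these by a rank computation.

For a polyhedron we apply this to its recession cone and, while traversing its graph, to the cones $C_x$. Each of these has at most $f_0+r$ extreme rays.
\end{proof}

For example, let $p_1,\dots,p_n$ be points with at most two nonzero coordinates each. The valid inequalities of their convex hull form the cone $\{(a,\beta)\mid a^Tp_j\le\beta\text{ for all }j\}$, in which only $\beta$ is global. So the facets of this hull can be listed in output-polynomial time.

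\section{Enumeration of the Extreme Rays}\label{sec_rays}
Let $C=\{y\mid Ay\le0\}$ be a pointed cone in $LI(2)$ and fix a variable $u$. The extreme rays with $y_u>0$ correspond to the vertices of
\[Q:=C\cap\{y\mid y_u=1\},\]
which we assume to be nonempty. We collect the tools in Section \ref{sec_ingr}, define a search tree on the vertices of $Q$ in Section \ref{sec_alg}, and analyze it in Section \ref{sec_disc}.

\subsection{The Ingredients}\label{sec_ingr}

\paragraph{Gates}
We say that $y$ lies \emph{between} $p$ and $q$ if $y_i$ lies in the closed interval with endpoints $p_i$ and $q_i$ for every $i$. Let $p\in C$, and let $R\neq\emptyset$ be obtained from $C$ by fixing the values of some variables. The \emph{gate} of $p$ in $R$ is the point $y$ for which each $y_i$ is the value nearest to $p_i$ in the range of variable $i$ on $R$. It can be computed in time $\poly$. The name and the next lemma are standard in the theory of median algebras.

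\begin{lemma}\label{lem_gate}
The gate $y$ belongs to $R$ and lies between $p$ and every point of $R$.
\end{lemma}

\begin{proof}
The second claim is immediate from the definition. The fixed variables have the right values, and constraints with one variable are satisfied.

Consider a constraint $\alpha y_i+\beta y_j\le0$. Choose $q,q'\in R$ with $q_i=y_i$ and $q'_j=y_j$. Then $y_i$ is the median of $p_i,q_i,q_i'$, and $y_j$ is the median of $p_j,q_j,q_j'$. So at least two of the three points $x\in\{p,q,q'\}$ satisfy $\alpha x_i\ge\alpha y_i$, and at least two satisfy $\beta x_j\ge\beta y_j$. One of them satisfies both, and it lies in $C$. Hence $y$ satisfies the constraint.
\end{proof}

\paragraph{Rooted faces}
We regard the constraints with two variables as the edges of a graph on the variables. For $y\in Q$ let $K(y)$ be the component of $u$ in the subgraph of edges that are tight at $y$. The constraints are homogeneous, so $y$ is nonzero on $K(y)$, and the tight edges determine its values there.

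The edges leaving $K(y)$ are not tight. Therefore multiplying all coordinates outside $K(y)$ by $1\pm\epsilon$, for small $\epsilon$, keeps the point in $Q$. In particular,
\begin{equation}\label{eq_supp}
\supp y=K(y)\quad\text{for every vertex $y$ of $Q$.}
\end{equation}

A face $F$ of $Q$ is \emph{rooted} if it is defined by making the edges of a tree containing $u$ tight. Equivalently, $F$ is obtained by fixing the variables of this tree to the values that its edges prescribe. The face $Q$ itself is rooted.

Let $p\in Q$ and let $e$ be an edge, directed from a variable $i$ to a variable $v$. Let $\lambda$ be the value of $v$ that makes $e$ tight when $i$ has the value $p_i$. We define $\Push(p,e)$ as the gate of $p$ in $Q\cap\{y_v=\lambda\}$, if this set is nonempty.

\begin{observation}\label{obs_push}
Let $F\supseteq F'$ be rooted faces, where the tree of $F'$ arises from that of $F$ by adding an edge $e$ directed to a new variable. For every $p\in F$, the point $\Push(p,e)$ is the gate of $p$ in $F'$.
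\end{observation}

Indeed, $F'\subseteq Q\cap\{y_v=\lambda\}$, so $\Push(p,e)$ lies between $p$ and every point of $F'$. It thus keeps the values fixed on $F$ and belongs to $F'$. The point of the observation is that $\Push(p,e)$ is computed without knowing $F$.

\paragraph{The center of a rooted face}
The \emph{center} $z$ of a rooted face $F$ is the gate of the origin in $F$. Put $S:=\supp z$. Delete $S$ from the graph of all edges, tight or not, and call the remaining components the \emph{blocks} of $F$.

Read the constraints whose variables all lie in a block $Z$ as equations. Since $Z$ is connected, there are two cases. Either they have only the zero solution, and we call $Z$ \emph{rigid}. Or their solutions are the multiples of a vector $h^Z$ with support exactly $Z$, and we call $Z$ \emph{loose}. Let $B(F)\subseteq F$ be the smallest face of $Q$ containing $z$.

\begin{lemma}\label{lem_center}
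Let $F$ be a rooted face with center $z$.
\begin{enumerate}
\item[(a)] We have $S=K(z)$, and $q_i/z_i\ge1$ for all $q\in F$ and $i\in S$.
\item[(b)] $B(F)$ is the set of points $z+\sum_{Z\text{ loose}}\mu_Zh^Z$ with $\mu_Z\in J_Z$. Each $J_Z\ne\R$ is a closed interval with $0$ in its interior.
\item[(c)] If $q\in F$ and $i\in K(q)$ lies in a loose block $Z$, then $q_i/h^Z_i$ is not in the interior of $J_Z$.
\item[(d)] If $q$ is a vertex of $F$, then $K(q)$ contains $S$ and all loose blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality holds because $z$ lies between $0$ and $q$. Multiplying the coordinates of $z$ outside $K(z)$ by $1-\epsilon$ gives a point of $F$. By the inequality, these coordinates are zero.

(b) The constraints inside blocks are tight at $z$, and the edges between $S$ and a block are not. By (a), the tight constraints fix all variables of $S$. On a block they leave only $0$ or the multiples of $h^Z$. No constraint joins two blocks, so the edges between $S$ and $Z$ bound each $\mu_Z$ separately. Finally $J_Z\neq\R$ because $Q$ is pointed.

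(c) Put $\nu:=q_i/h^Z_i$ and follow a path of edges tight at $q$ from $i$ to $u$. It first leaves $Z$ by an edge $\alpha y_k+\beta y_j\le0$ with $j\in Z$ and $k\in S$. The part of the path inside $Z$ gives $q_j=\nu h^Z_j$. This edge is not tight at $z$, so $\alpha z_k<0$, and (a) yields $\alpha q_k\le\alpha z_k$. Therefore
\[\alpha z_k+\beta\nu h^Z_j\ \ge\ \alpha q_k+\beta q_j=0 .\]
In the interior of $J_Z$ the left-hand side would be negative.

(d) By (a) and (\ref{eq_supp}) we have $S\subseteq K(q)$. Suppose that $i\notin K(q)$ lies in a loose block $Z$. The component of $i$ in the graph of edges tight at $q$ avoids $S$, so it lies in $Z$. Restrict $h^Z$ to this component and extend it by zeros. Moving $q$ along this vector keeps $y_u=1$ and keeps all tight constraints tight. Hence $q$ is not a vertex.
\end{proof}

Let $\hat S$ be the union of $S$ and the loose blocks, and put $\hat F:=\{q\in F\mid\supp q\subseteq\hat S\}$. The set $\hat F$ contains $z$. It is a face, since it arises from $F$ by making the constraints inside the rigid blocks tight. By Lemma \ref{lem_center}(d), the support of every vertex of $F$ contains $\hat S$. So the vertices of $\hat F$ are exactly the vertices of $F$ of minimum support size, and all of them have support $\hat S$.

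\subsection{The Algorithm}\label{sec_alg}
We encode a point $y\in Q$ by a binary word, using a breadth-first search from $u$.

\begin{tabbing}
123 \= 123 \= 123 \= 123 \= 123 \= 123 \= \kill
\> Algorithm Word ($y$);\\
\> {\bf begin}\\
\> \> mark $u$ as reached and put it into a queue;\\
\> \> {\bf while} the queue is not empty {\bf do}\\
\> \> \> remove its first variable $i$;\\
\> \> \> {\bf for} each edge $e=iv$, in input order, for which $v$ is not reached {\bf do}\\
\> \> \> \> {\bf if} $e$ is tight at $y$ {\bf then} write $0$, mark $v$ and append it to the queue;\\
\> \> \> \> {\bf else} write $1$;\\
\> \> \> {\bf endfor};\\
\> \> {\bf endwhile};\\
\> {\bf end}.
\end{tabbing}

We say that $e$ is \emph{taken} in the first case and \emph{skipped} in the second. A prefix $\pi$ of a word determines the course of the search up to that moment. Its taken edges form a tree and define a rooted face $F_\pi$. By (\ref{eq_supp}), a vertex is determined by its word.

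We order the vertices of $Q$ first by the size of their support, and then lexicographically by their words. Let $m(\pi)$ be the smallest vertex of $F_\pi$.

\begin{lemma}\label{lem_min}
The vertex $m(\pi)$ can be computed in time $\poly$.
\end{lemma}

\begin{proof}
We have to find the vertex of $\hat F_\pi$ with the smallest word. We run the search from its beginning and maintain a face, initially $\hat F_\pi$. If the edge under consideration is tight somewhere on the current face, we take it and pass to the subface on which it is tight. Otherwise we skip it. Every face has a vertex. So by induction, the word written so far is a prefix of the smallest word, and the vertices of the current face are exactly those of $\hat F_\pi$ with this prefix.
\end{proof}

The \emph{root} is $m(\emptyset)$, the smallest vertex of $Q$. Let $t$ be any other vertex. If $\pi$ is the whole word of $t$, then all points of $F_\pi$ agree with $t$ on $\supp t$, and so $m(\pi)=t$. Now let $\pi$ be the shortest prefix of the word of $t$ with $m(\pi)=t$, and let $\pi^-$ be $\pi$ without its last symbol. The \emph{parent} of $t$ is $m(\pi^-)$.

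Since $t\in F_{\pi^-}$, the parent is smaller than $t$. The parents therefore define a tree on the vertices of $Q$, and our algorithm is reverse search on this tree.

\subsection{Discussion of the Algorithm}\label{sec_disc}
It remains to find the children of a vertex.

\begin{lemma}\label{lem_child}
Every child of $p$ has the form $m(\pi)$, where $\pi$ is a prefix of the word of $\Push(p,e)$ for some directed edge $e$.
\end{lemma}

\begin{proof}
Let $t=m(\pi)$ and $p=m(\pi^-)$ be as in the definition of the parent. As $F_\pi\ne F_{\pi^-}$, the last symbol of $\pi$ takes an edge $e$. Put $y:=\Push(p,e)$. By Observation \ref{obs_push}, the point $y$ belongs to $F_\pi$ and lies between $p$ and $t$.

The support of $p$ is contained in the support of every vertex of $F_{\pi^-}$, in particular in that of $t$. Hence $\supp y\subseteq\supp t$. Since $t$ is a vertex of $\hat F_\pi$, we get $y\in\hat F_\pi$.

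Suppose that the word of $y$ does not start with $\pi$. All edges taken in $\pi$ are tight at $y$, so some edge skipped in $\pi$ is tight at $y$ as well. Let $y'$ be a vertex of the smallest face containing $y$. Then $y'\in\hat F_\pi$, and all these edges are tight at $y'$. The word of $y'$ therefore differs from $\pi$, and at the first difference it has a $0$ where $\pi$ has a $1$. As $y'$ and $t$ have the same support, $y'$ is smaller than $t$. This contradicts $t=m(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rays}]
Lemma \ref{lem_child} gives $O(n^2)$ candidates for the children of a vertex. By Lemma \ref{lem_min} we can compute them and their parents in time $\poly$. So from any vertex we can move to its first child, its next sibling or its parent in time $\poly$, with no further information. This yields a traversal of the tree in time $\poly$ per vertex and space $\poly$.

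We run this traversal for each variable $u$, once as described and once with the sign of $u$ reversed. A ray is output on its first visit in the traversal that belongs to its first nonzero coordinate. Each of the $2d$ trees has at most $r$ vertices. An output ray determines its tree and its position in it, so the listing can be resumed from there.
\end{proof}

\section{Modification for the Unbounded Case}\label{sec_unb}
A vertex may have exponentially many unbounded edges and only a few bounded ones. Theorem \ref{thm_half} therefore does not follow by filtering the output of Theorem \ref{thm_rays}. We need a search that never leaves the wanted rays.

We keep the notation of Section \ref{sec_rays}. Fix a variable $w\ne u$ and a number $\theta<0$, and call a point $y\in Q$ \emph{good} if $y_w>\theta$. For $y\in Q$ let $\Round(y)$ be a vertex of the smallest face containing $y$, chosen by a fixed rule. If $w$ is bounded above on this face, we require that the vertex maximizes $w$ there. We start with two lemmas.

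\begin{lemma}\label{lem_round}
Let $F$ be a rooted face that contains a good vertex $t$. If $y\in B(F)$ is good, then $\Round(y)$ is a good vertex of $B(F)$.
\end{lemma}

\begin{proof}
Let $E$ be the smallest face containing $y$. It is a face of the box $B(F)$. If $w$ is constant on $E$, we are done. Otherwise $w$ lies in a loose block $Z$, and $\mu_Z$ ranges over all of $J_Z$ on $E$. We may assume $h^Z_w=1$, so that $\mu_Z$ is the value of $w$.

If $J_Z$ is bounded above, then $\Round(y)_w=\max J_Z>0>\theta$. If not, then every vertex of $E$ has the value $\min J_Z$ at $w$. By Lemma \ref{lem_center}(c) and (d), $t_w$ is not in the interior of $J_Z$. Hence $\min J_Z\ge t_w>\theta$.
\end{proof}

\begin{lemma}\label{lem_box}
Let $F$, $F'$ and $e$ be as in Observation \ref{obs_push}. If $p\in B(F)$, then $\Push(p,e)\in B(F')$.
\end{lemma}

\begin{proof}
Let $z,z'$ be the centers of $F,F'$, and let $S,S'$ be their supports. Since $z'\in F$, we have $S\subseteq S'$. We claim that
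\begin{equation}\label{eq_ratio}
p_k/z'_k\le1\quad\text{for all }k\in S'.
\end{equation}
For $k\in S$ we have $p_k=z_k$, and the claim is Lemma \ref{lem_center}(a). In a rigid block of $F$ we have $p_k=0$. In a loose block $Z$ of $F$ we have $p_k/h^Z_k\in J_Z$. On the other hand $k\in K(z')$, so by Lemma \ref{lem_center}(c) the number $z'_k/h^Z_k$ is not in the interior of $J_Z$. This interior contains $0$, and (\ref{eq_ratio}) follows.

Let $y$ agree with $z'$ on $S'$ and with $p$ elsewhere. It satisfies the constraints inside $S'$. The constraints with all variables outside $S'$ lie in blocks of $F$, so they are tight at $p$ and hence at $y$. Finally consider an edge $\alpha y_k+\beta y_j\le0$ with $k\in S'$ and $j\notin S'$. Here $\alpha z'_k<0$, so (\ref{eq_ratio}) gives $\alpha z'_k\le\alpha p_k$. Thus $y$ satisfies this edge because $p$ does. We conclude that $y\in Q$. Every constraint tight at $z'$ is tight at $y$, so $y\in B(F')$.

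It remains to see that $y$ is the gate of $p$ in $F'$. Outside $S'$ it agrees with $p$. For $k\in S'$, every $q\in F'$ has $q_k/z'_k\ge1$, so by (\ref{eq_ratio}) the value nearest to $p_k$ is $z'_k$. Observation \ref{obs_push} now gives $y=\Push(p,e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_half}]
We first list the good vertices of $Q$. Let $z$ be the center of $Q$ and put $p^0:=\Round(z)$. If $p^0$ is not good, we stop. Otherwise we start a graph search at $p^0$. From a vertex $p$ we compute $\Round(\Push(p,e))$ for all directed edges $e$, and we keep the results that are good and new. This takes time $\poly$ per good vertex.

Let $t$ be any good vertex. The edges $e_1,\dots,e_s$ taken in its word define rooted faces $Q=F_0\supseteq F_1\supseteq\dots\supseteq F_s\ni t$. We show by induction that the search finds a good vertex $p^j$ of $B(F_j)$ for every $j$.

The center $z$ lies between $0$ and $t$, so it is good. By Lemma \ref{lem_round}, $p^0$ is a good vertex of $B(F_0)$. Given $p^{j-1}$, the point $y:=\Push(p^{j-1},e_j)$ belongs to $B(F_j)$ by Lemma \ref{lem_box}. It lies between the good points $p^{j-1}$ and $t$, so it is good. By Lemma \ref{lem_round} we can take $p^j:=\Round(y)$.

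The face $F_s$ fixes all variables of $\supp t$, so its center is $t$. Hence $B(F_s)=\{t\}$ and $p^s=t$. This shows that all good vertices are found.

Now consider $g\neq0$. After changing signs of variables we have $gy=\alpha y_u+\beta y_w$ with $\alpha>0$ and $\beta\ge0$. If $\beta=0$, the wanted rays are all vertices of $Q$, and we use the traversal of Section \ref{sec_rays}. Otherwise every wanted ray has $y_u>0$ or $y_w>0$. Those with $y_u>0$ are the good vertices for $\theta=-\alpha/\beta$. Those with $y_w>0$ are found by exchanging the roles of $u$ and $w$.
\end{proof}

\section{The Dual Case}\label{sec_dual}
The dual of a linear program in $LI(2)$ has the feasible region
\[D=\{x\in\R^n\mid Mx=c,\ x\ge0\},\]
where $M\in\R^{d\times n}$ has at most two nonzero entries per column. These are the generalized flow polyhedra, here with arbitrary signs. They need not be closed under medians, but their edge directions have supports of a simple shape.

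\begin{theorem}\label{thm_dual}
The vertices of $D$ can be listed in time polynomial in $n$, $d$ and their number. The same holds for the extreme rays of $D$.
\end{theorem}

The proof rests on the following lemma. It grows paths by backtracking with a feasibility test, as in \cite{RT}.

\begin{lemma}\label{lem_dual}
Let $C=\{y\ge0\mid My=0\}$ and let $e$ be a column. The $N$ extreme rays of $C$ with $y_e>0$ can be listed in time $\poly\cdot(N+1)^3$.
\end{lemma}

\begin{proof}
We call these rays \emph{wanted}. We may assume that column $e$ is nonzero. A column \emph{meets} the rows in which it is nonzero.

Let $X$ be the support of a wanted ray. Its columns are minimally dependent, so they form a connected graph on the $\rho$ rows they meet. Each of these rows has degree at least two, and $|X|\le\rho+1$. If $\eta$ columns of $X$ meet only one row, then
\begin{equation}\label{eq_deg}
\eta+\sum_i(\deg i-2)=2|X|-2\rho\le2,
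\end{equation}
where the sum is over the $\rho$ rows. So there are at most two rows of degree greater than two. We call them \emph{junctions}.

A \emph{thread} consists of distinct columns $j_0,\dots,j_l$ and distinct rows $i_1,\dots,i_l$ such that $j_{s-1}$ and $j_s$ meet $i_s$. It is a thread \emph{of $X$} if its columns belong to $X$ and its rows have degree two in $X$. There are $O(n^2)$ threads of $X$. Cutting $X$ at its junctions splits it into threads; if $X$ is a cycle, we cut it at an arbitrary row. By (\ref{eq_deg}) this gives at most three threads, and three only if there are two junctions of degree three.

To \emph{impose} a thread means to set to zero, for each $s$, all columns other than $j_{s-1}$ and $j_s$ that meet $i_s$. This defines a face of the cone, on which the variables of the thread are fixed nonzero multiples of one another.

\emph{The procedure Grow.} Let $C'$ be a face of $C$ and let $j$ be a column. To test a thread containing $j$, we impose it on $C'$. In the resulting face we compute one extreme ray with $y_e>0$ and one with $y_j>0$, if they exist. The thread is \emph{accepted} if one of these rays has both coordinates positive. Grow$(C',j)$ starts with the thread consisting of $j$ alone. It tests all extensions of accepted threads by one row and one column at either end, and it returns all accepted threads. Each of them is a thread of the support of a wanted ray. So there are $O(n^2N)$ of them, and the running time is $\poly\cdot(N+1)$.

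We call $j$ \emph{comparable} on $C'$ if $y_e>0$ implies $y_j>0$ throughout $C'$, or $y_j>0$ implies $y_e>0$ throughout $C'$. Suppose that $j$ is comparable and that $C'$ contains the wanted ray with support $X$. Then every thread of $X$ containing $j$ passes the test, because both rays exist and one of them has both coordinates positive. Hence Grow$(C',j)$ returns all these threads.

\emph{The algorithm.} We try all choices of at most two junctions and at most four columns at each, and we set the other columns meeting these rows to zero. Then we make up to three nested calls of Grow. At each level we try every start column $j$ and impose every returned thread in turn. Each time, we check whether the columns of the threads imposed so far form the support of a wanted ray. The total time is $\poly\cdot(N+1)^3$.

\emph{Correctness.} Fix $X$ and the correct choice at its junctions. The column $e$ is trivially comparable, so the first call finds the thread through $e$. Let $C'$ be the face on which this thread, and possibly a second one, has been imposed, and suppose that some thread of $X$ remains. It suffices to find a comparable column in a remaining thread. We claim that
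\begin{equation}\label{eq_two}
y_e=\alpha y_j+\beta y_{j'}\quad\text{on }C'
\end{equation}
for some numbers $\alpha,\beta$ and some end columns $j,j'$ of remaining threads.

The imposed columns are linearly independent, being a proper subset of $X$. Every row they meet is a junction or a row of an imposed thread. If one thread remains, then on $C'$ these rows involve only the imposed columns and the ends of that thread. By independence, we can solve for $y_e$.

If two threads remain, consider a junction met by the imposed thread. It has degree three. If only one end of the imposed thread meets it, then the equation of the junction gives (\ref{eq_two}). If both ends do, then the rows met by the imposed thread involve just one further column, and independence again gives (\ref{eq_two}).

Since $y_e$ is positive somewhere on $C'$, we may assume $\alpha>0$. If $\beta\ge0$, then $y_j>0$ implies $y_e>0$. If $\beta<0$, then $y_e>0$ implies $y_j>0$. In both cases $j$ is comparable.
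\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_dual}]
The extreme rays are obtained by applying Lemma \ref{lem_dual} to every column. For the vertices we traverse the connected graph of bounded edges.

Let $x$ be a vertex with support $T$. The columns in $T$ are linearly independent. The edges at $x$ correspond to the extreme rays of
\[C_x=\{y\mid My=0,\ y_j\ge0\text{ for }j\notin T\}.\]
An edge is bounded if and only if $y_e<0$ for some $e\in T$.

Fix $e\in T$ and eliminate the variables in $T\setminus\{e\}$ one by one. In each step we take a row met by the column, add a multiple of it to the other row met by the column if there is one, and delete it. Every column still has at most two nonzero entries afterwards. Then we add the constraint $y_e\le0$ and reverse the sign of $y_e$.

The result is a cone as in Lemma \ref{lem_dual}. Its extreme rays on which the added constraint is strict correspond exactly to the extreme rays of $C_x$ with $y_e<0$. Each of them leads to a different vertex of $D$. If $D$ has $f_0$ vertices, we therefore spend time $\poly\cdot f_0^3$ per vertex.
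\end{proof}

\end{document}
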